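# The Limits of Prioritizing Large Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Zellinger (2025) proposed binary losses with increasing weight functions in order to estimate large values of a density ratio more accurately than small ones. We determine how far such a prioritization can go, for any loss and for any other method. The error measure is the squared error weighted by an increasing function $u$ of the true ratio, and the benchmark is the best element of a possibly misspecified convex model.

Let $\kappa=\max u/\min u$ and $K=(1+\kappa)^2/(4\kappa)$. Ordinary least-squares fitting, which ignores $u$, is within the factor $K$ of the benchmark, up to a remainder of order $1/n$. We prove that this factor is a barrier for all estimators. On a domain of $S$ points, every factor strictly between $1$ and $K$ has minimax remainder of order exactly $\min\{1,S/(n\log S)\}$. This is only a logarithm below the cost of estimating the ratio with no model at all. Moreover, every convex loss with a strictly increasing weight has a factor strictly larger than $K$, already on three points.

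## 1 Introduction

Let $P$ and $Q$ be probability measures on a space $\mathcal X$, each observed through $n$ independent draws. Estimates of the density ratio $\beta:=\frac{dP}{dQ}$ are needed in covariate shift adaptation, anomaly detection and two-sample testing. The usual construction trains a classifier $\widehat f$ to tell the two samples apart and returns $\widehat\beta=g\circ\widehat f$ for a link $g$. Its excess risk is proportional to a Bregman divergence

$$
B_\phi(\beta,\widehat\beta):=\int d_\phi(\beta,\widehat\beta)\,dQ,\qquad d_\phi(r,s):=\phi(r)-\phi(s)-\phi'(s)(r-s),
$$

see Sugiyama et al. (2012) and Menon & Ong (2016).

Zellinger (2025) characterized the losses that belong to a prescribed $\phi$. He used this result to construct losses with the increasing weights $\phi''(r)=r^k$ and $\phi''(r)=e^{2r}$, with the aim of gaining accuracy where $\beta$ is large. His Figure 1 shows such a gain in a misspecified two-parameter model.

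Accuracy where $\beta$ is large is measured directly by

$$
\mathcal E_u(h):=\int u(\beta)\,(\beta-h)^2\,dQ \tag{1}
$$

with an increasing *priority* $u$. For example, $u(r)=r$ gives the squared $L^2(P)$-error. For $u=\phi''$, Eq. (1) is the leading term of $2B_\phi(\beta,h)$ as $h\to\beta$. Under misspecification, however, $h$ stays away from $\beta$ and the two error measures differ. We therefore ask for which constants $C$ an estimator can guarantee

$$
\mathbb E\,\mathcal E_u(\widehat\beta)\le C\min_{h\in\mathcal H}\mathcal E_u(h)+\text{remainder} \tag{2}
$$

for a model $\mathcal H$. Perfect prioritization corresponds to $C=1$. The answer is governed by the Kantorovich constant $K=(1+\kappa)^2/(4\kappa)$ of $\kappa=\max u/\min u$.

We make three contributions:

- **Lower bound (Section 4).** Least squares achieves $C=K$ with remainder $O(1/n)$, for all priorities at once. For every $C<K$, every estimator has remainder $\Omega(\min\{1,S/(n\log S)\})$ on a domain of $S$ points. This holds for a two-parameter model, even if the estimator knows $u$ and may leave the model.
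- **Loss functions (Section 5).** Every convex loss with a strictly increasing weight needs $C>K$, whatever its link. When the exponential weight is judged by its own priority $u(r)=e^{2r}$, its factor is asymptotically at least four times that of least squares.
- **Matching estimator (Section 6).** A debiased, reweighted least-squares method attains the lower bound, including the logarithm. For polynomial and exponential priorities it achieves $C=1$.

## 2 Related Work

Each classification-based method is described by a weight $w:=\phi''$ and an inverse link $G:=g^{-1}$.

**Example 1** (cf. Menon & Ong, 2016; Zellinger, 2025). The following methods have convex losses.

- Least-squares importance fitting and its kernel version KuLSIF (Kanamori et al., 2009): $w(r)=1$ and $G(r)=r$.
- Logistic regression (LR): $w(r)=1/(r(1+r))$ and $G(r)=\log r$.
- Kullback–Leibler estimation (KLest): $w(r)=1/r$ and $G(r)=r$.
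- The boosting loss (Boost): $w(r)\propto r^{-3/2}$ and $G(r)=\frac12\log r$.
- The polynomial weights $w(r)=r^k$ and the exponential weight (EW) $w(r)=e^{2r}$, both with the canonical link $G=\phi'$.

Error rates for density ratio estimation are usually derived under regularity assumptions on $\beta$ (Kanamori et al., 2012; Holzmann & Meister, 2026; Liu et al., 2026). We assume only that $\beta$ is bounded. We are not aware of earlier lower bounds for the constant in Eq. (2).

In forecast evaluation it is known that weighting a proper score by a function of the outcome destroys properness (Gneiting & Ranjan, 2011; Lerch et al., 2017). There the outcome is observed, so the weighted error can still be minimized. In our problem the weight $u(\beta(x))$ is never observed.

The constant $K$ goes back to Kantorovich (1948), and it governs the inefficiency of ordinary least squares (Bloomfield & Watson, 1975). Optimal leading constants are also known for density estimation in total variation (Chan et al., 2014; Bousquet et al., 2019). Our lower bound shares with those works the idea of hiding random fluctuations from the sample.

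The scale $S/\log S$ and the technique of matching Poisson moments come from the estimation of functionals (Valiant & Valiant, 2011; Wu & Yang, 2016; Bu et al., 2018; Jiao et al., 2018). Our debiasing step is a relative of the smoothed Good–Toulmin estimator of Orlitsky et al. (2016).

## 3 Notation and Problem

Fix $0\le a<1<b<\infty$. A pair $(P,Q)$ is *admissible* if $P\ll Q$ and $\beta$ takes values in $[a,b]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$.

**Assumption 1.** The data are two independent i.i.d. samples $(x_i)_{i=1}^n\sim P$ and $(x_i')_{i=1}^n\sim Q$ from an admissible pair.

A *priority* is a continuous nondecreasing function $u$ on $[a,b]$, normalized so that $u(a)=1$ and $u(b)=\kappa>1$. We set

$$
K:=\frac{(1+\kappa)^2}{4\kappa}.
$$

A *model of dimension $p$* is a compact convex set $\mathcal H$ of functions $\mathcal X\to[a,b]$ whose affine hull has dimension at most $p$. An *estimator* is any, possibly randomized, map from the data to functions on $\mathcal X$. It may depend on $\mathcal H$ and $u$, and it need not take values in $\mathcal H$.

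For reference, we recall the form of the losses in Example 1.

**Lemma 1** (Menon & Ong, 2016; Zellinger, 2025, Theorem 1). *Let $\phi$ be strictly convex and twice differentiable, and let $g$ be strictly increasing. The loss*

$$
\ell(1,z)=-\phi'(g(z)),\qquad \ell(-1,z)=g(z)\,\phi'(g(z))-\phi(g(z)) \tag{3}
$$

*has a risk $\mathcal R(f):=\frac12\int\ell(1,f)\,dP+\frac12\int\ell(-1,f)\,dQ$ that equals $\frac12B_\phi(\beta,g\circ f)$ up to a term independent of $f$.*

For a domain with $|\mathcal X|=S$, the smallest remainder that can be guaranteed in Eq. (2) is

$$
\mathfrak M_{n,S}(C):=\sup_{\mathcal H}\ \inf_{\widehat\beta}\ \sup_{P,Q}\ \Big[\mathbb E\,\mathcal E_u(\widehat\beta)-C\min_{h\in\mathcal H}\mathcal E_u(h)\Big].
$$

The suprema run over models of dimension $p$ and over admissible pairs. Our question is the following:

> *For which $C$ does $\mathfrak M_{n,S}(C)$ tend to zero uniformly in $S$, and what does a smaller $C$ cost?*

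## 4 Characterization of Attainable Prioritization

The following theorem gives the answer. Its proof is assembled in Subsection B.5.

**Theorem 1.** *Let $u$ be a priority, $p\ge2$ and $C>1$. There is $S_0$ such that, for all $S\ge S_0$ and $n\ge1$,*

$$
\mathfrak M_{n,S}(C)\asymp
\begin{cases}
\min\Big\{1,\dfrac{S}{n\log S}\Big\} & \text{if } C<K,\\[3mm]
\dfrac1n & \text{if } C\ge K.
\end{cases}
$$

*Both $S_0$ and the implied constants depend only on $a,b,u,p,C$. If $u$ is the restriction of an entire function, the statement also holds for $C=1$.*

The second regime is attained by the least-squares estimator

$$
\widehat\beta_{\rm LS}\in\operatorname*{argmin}_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(h(x_i')^2-2h(x_i)\big),
$$

which does not use $u$.

**Theorem 2.** *For every domain $\mathcal X$, every model of dimension $p$, every admissible pair and every priority $u$,*

$$
\mathbb E\,\mathcal E_u(\widehat\beta_{\rm LS})\le K\min_{h\in\mathcal H}\mathcal E_u(h)+\frac{34(1+\kappa)\,b^2p}{n}.
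$$

The lower bound in the first regime holds for general error measures. Call a continuous function $D:[a,b]^2\to[0,\infty)$ an *error function* if, for each $r\in(a,b)$, the value $D(r,s)$ vanishes exactly at $s=r$. Put $\mathcal E_D(h):=\int D(\beta,h)\,dQ$. Fix a point $x_0\in\mathcal X$, and let $\mathcal H_2$ be the two-dimensional model of all functions $\mathcal X\to[a,b]$ that are constant on $\mathcal X\setminus\{x_0\}$.

**Theorem 3.** *Let $D$ be an error function and $C\ge1$. Suppose that a finitely supported probability measure $\mu$ on $(a,b)$ with mean $s_0$ and a number $s_1\in[a,b]$ satisfy*

$$
\int D(r,s_0)\,d\mu(r)>C\int D(r,s_1)\,d\mu(r). \tag{4}
$$

*Then there are $c>0$ and $S_0$ such that, for $|\mathcal X|=S\ge S_0$ and $n\ge1$, every $[a,b]$-valued estimator satisfies*

$$
\sup_{P,Q}\Big[\mathbb E\,\mathcal E_D(\widehat\beta)-C\min_{h\in\mathcal H_2}\mathcal E_D(h)\Big]\ge c\min\Big\{1,\frac{S}{n\log S}\Big\}. \tag{5}
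$$

Theorems 2 and 3 are proved in Subsections B.1 and B.2.

**Remark 1** (on Novelty). At the population level, Theorem 2 is a form of Kantorovich's inequality. Its remainder comes from an offset argument in the spirit of Liang et al. (2015). The new statements are that $K$ is a barrier for all estimators and that crossing it has the exact price given in Theorem 1. The main step is Lemma 4. It uses an arbitrarily small share of the mass to hide all fluctuations of $\beta$ from both samples, while keeping the ratio in its prescribed range.

**Remark 2.** The lower bound extends in several directions.

- On an infinite domain, $S$ can be arbitrarily large. For $C<K$ the worst-case remainder then does not tend to zero.
- Every $[a,b]$-valued function on a grid of width $(b-a)/L$ is $L$-Lipschitz. For $L$-Lipschitz ratios on $[0,1]^d$, the bound thus applies with $S=\lfloor L/(b-a)\rfloor^d$, provided $S\ge S_0$.
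- For $a=0$ and $D(r,s)=r^k(r-s)^2$ with $k>0$, Eq. (4) can be met for every $C$: place one atom of $\mu$ near $0$ and the other at $s_1$. In particular, no finite factor has a remainder that vanishes uniformly in $S$ for the $L^2(P)$-error.

A different non-Bregman definition of priority does not make $C=1$ attainable either.

**Corollary 1.** *Let $D$ be a continuously differentiable error function. Either $D=d_\phi$ on $(a,b)^2$ for a strictly convex $\phi$, or Eq. (5) holds for some $C>1$.*

Thus, if the factor is to be one and the remainder is to vanish uniformly in $S$, the class of error measures treated by Zellinger (2025) cannot be enlarged, even by leaving binary losses behind. The corollary combines Theorem 3 with a classical argument (Savage, 1971; Banerjee et al., 2005); see Subsection B.5.

## 5 Loss Functions with Increasing Weights

The model $\mathcal H_2$ is convex in the scores of every link. Theorem 1 therefore shows that no loss improves on the factor $K$ uniformly over domains. We now show that the losses designed for prioritization do not reach it.

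Consider a loss $\ell$ of the form of Eq. (3) that is convex in $z$. Assume that $w=\phi''$ and $G'=(g^{-1})'$ are positive and continuously differentiable on $(a,b)$. Let $K_\ell$ be the infimum of all $C$ such that

$$
\mathcal E_u(g\circ f_\ell)\le C\min_{f\in\mathcal F}\mathcal E_u(g\circ f)
$$

for all admissible pairs on three points and all line segments $\mathcal F$ of score functions such that:

- every $g\circ f$ with $f\in\mathcal F$ takes values in $(a,b)$;
- $\mathcal R$ has a unique minimizer $f_\ell$ on $\mathcal F$.

Each method is thus given infinite data and is compared with the best element of its own model.

**Theorem 4.** *Let $u$ be any priority.*

*(a) If $w$ is strictly increasing, then $K_\ell>K$. The same holds for LR, KLest and Boost.*

*(b) If $G=\phi'$ and $\phi'$ is continuous on $[a,b]$, then for all $r\in(a,b]$ and $s\in(a,b)$,*

$$
K_\ell\ \ge\ u(r)\,\frac{(r-a)(s-a)}{(b-a)^2}\cdot\frac{\phi'(b)-\phi'(s)}{\phi'(r)-\phi'(a)}. \tag{6}
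$$

The proof is in Subsection B.3. By part (a), least squares is the only optimal method in Example 1. Part (b) quantifies the gap.

**Exponential weight.** Let $b-a>\frac12$. Taking $r=b$ and $s=b-\frac12\log(2(b-a))$ in Eq. (6) gives

$$
K_\ell\ge\Big(1-\frac{1+\log(2(b-a))}{2(b-a)}\Big)\kappa,\qquad\text{whereas}\qquad K\le\frac{\kappa+3}{4}.
$$

For the matched priority $u(r)=e^{2(r-a)}$, it follows that $\liminf_{b\to\infty}K_\ell/K\ge4$.

For other priorities the gap is much larger. Take $[a,b]=[0,10]$ and $u(r)=1+r$, so that $\mathcal E_u$ is the squared $L^2(P+Q)$-error. Then $K=36/11$, while Eq. (6) with $r=5$ and $s=9$ gives $K_\ell>5\cdot10^4$.

**Polynomial weights.** Let $w(r)=r^k$ with $k>0$. For a fixed priority, Eq. (6) with fixed $r,s<b$ shows that $K_\ell$ grows at least exponentially in $k$. If $a=0$, letting $r\downarrow0$ gives $K_\ell=\infty$.

**Remark 3.** These are worst-case statements. They do not contradict the characterization, the examples or the domain adaptation experiments of Zellinger (2025). Their source is the formula $d_\phi(r,s)=\int_r^s(t-r)\,w(t)\,dt$, in which $w$ counts most near the *estimate* $s$. For increasing $w$ it gives $d_\phi(a,b)\ge d_\phi(b,a)$. A spurious large estimate therefore costs more than a missed large value.

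## 6 An Estimator that Attains the Lower Bound

If $u(\beta(x))$ were known, one would use it to weight the least-squares loss. Algorithm 1 replaces it by a statistic $U_x$ that is noisy, and possibly negative, but has small bias. The noise averages out over the domain.

Let $u(r)=\sum_{l\ge0}u_lr^l$ be entire. For $s>0$ and counts $X,Y$, define

$$
\gamma_j(s):=\frac{2\,j!\,(-s)^j}{(2j+2)!},\qquad Z_s(X,Y):=\frac{X\,\big(1-\gamma_{Y+1}(s)\big)}{Y+1}. \tag{7}
$$

> **Algorithm 1: Least squares with debiased priorities**
>
> **Setup:** A domain with $S\ge2$ points, a model $\mathcal H$, $N:=n/4$ and $\tau:=\frac14\log S$.
>
> **Step 1:** Take two disjoint batches from each sample, with four independent $\mathrm{Poi}(N)$ sizes. If a sample is too short, return any element of $\mathcal H$. Let $X_x,X_x'$ be the counts of $x$ in the batches from $P$, and $Y_x,Y_x'$ those in the batches from $Q$.
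>
> **Step 2:** For each $x$ and $l\ge1$, assign each observation counted by $X_x$ or $Y_x$ to one of $l$ groups, independently and uniformly. Let $W_{x,l}$ be the product, over the groups, of $Z_{\tau/l}$ applied to the group's two counts. Set $U_x:=u_0+\sum_{l\ge1}u_lW_{x,l}$.
>
> **Step 3:** Return a minimizer over $h\in\mathcal H$ of
> $$\widehat J(h):=\frac1N\sum_xU_x\big(Y_x'\,h(x)^2-2X_x'\,h(x)\big).$$

The series in Step 2 converges almost surely by Lemma 6, and it is finite for polynomial $u$.

**Theorem 5.** *Let $u$ be entire with $u\ge1$ on $[a,b]$; it need not be monotone. There is $c=c(u,b)$ such that, for every model of dimension $p\ge1$ and every admissible pair, Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal E_u(\widehat\beta)\le\min_{h\in\mathcal H}\mathcal E_u(h)+c\,\Big(\frac{S}{n\log S}+\frac{p^2\sqrt S}{n}\Big).
$$

The proof is in Subsection B.4. For comparison, the ratio of counts $X_x/(Y_x+1)$, clipped to $[a,b]$, uses no model and has error $O(S/n)$ by Eq. (14). Below the factor $K$, a model therefore saves only a logarithm in the remainder.

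## 7 Conclusion and Future Work

We determined how much an estimator can favor large true values of a density ratio in a misspecified model. Unless the sample is almost large enough to learn the ratio point by point, the best guarantee is the Kantorovich factor. Unweighted least squares attains this factor, and convex losses with strictly increasing weights do not.

Two questions remain open. Our hard instances use that $Q$ is unknown, and the remainder for known $Q$ may depend on $C$ in a finer way. Also, we do not know the exact remainder at $C=1$ for priorities of finite smoothness.

# Appendix

## A Auxiliaries

### A.1 A Pointwise Kantorovich Inequality

**Lemma 2.** *For all $v\in[1,\kappa]$ and $y,z\in\mathbb R$,*

$$
v\,(y^2-Kz^2)\le(1+\kappa)\,y\,(y-z).
$$

*Proof.* The right side minus the left side is affine in $v$. At $v=1$ and $v=\kappa$ it equals, respectively,

$$
\kappa\Big(y-\frac{1+\kappa}{2\kappa}z\Big)^2\qquad\text{and}\qquad\Big(y-\frac{1+\kappa}{2}z\Big)^2. \tag{8}
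$$

Both are nonnegative. ∎

To describe the equality case, put

$$
\bar r:=\frac{a+b}2,\qquad r^*:=\frac{a+\kappa b}{1+\kappa}.
$$

The first square in Eq. (8) vanishes at $(y,z)=(a-\bar r,\,a-r^*)$, and the second at $(y,z)=(b-\bar r,\,b-r^*)$.

### A.2 Classical Tools

**Lemma 3** (contraction with an offset; Meir & Zhang, 2003). *Let $A,\varphi_i,\psi_i$ be real functions on a set, with $|\varphi_i(f)-\varphi_i(f')|\le|\psi_i(f)-\psi_i(f')|$ for all $i,f,f'$. For independent uniform signs $\sigma_i$,*

$$
\mathbb E\sup_f\Big[A(f)+\sum_i\sigma_i\varphi_i(f)\Big]\le\mathbb E\sup_f\Big[A(f)+\sum_i\sigma_i\psi_i(f)\Big].
$$

We also use Markov's polynomial inequality: a polynomial $\pi$ of degree at most $L$ satisfies

$$
\max_{[0,M]}|\pi'|\le\frac{2L^2}{M}\max_{[0,M]}|\pi|.
$$

Finally, for $Y\sim\mathrm{Poi}(\lambda)$, shifting the summation index gives

$$
\mathbb E\frac1{(Y+1)\cdots(Y+j)}\le\lambda^{-j},\qquad\text{hence}\qquad\mathbb E\,(Y+1)^{-j}\le j!\,\lambda^{-j}. \tag{9}
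$$

## B Proofs of Novel Results

### B.1 The Guarantee for Least Squares

*Proof of Theorem 2.* Write $\widehat\beta=\widehat\beta_{\rm LS}$ and $Pf=\int f\,dP$. Define

$$
V(f,h):=\langle\beta-f,h-f\rangle=P(h-f)-Q\big(f(h-f)\big),
$$

and let $\widehat V$ be the same expression with the empirical measures $\widehat P,\widehat Q$. Since $\mathcal H$ is convex, first-order optimality gives $\widehat V(\widehat\beta,h)\le0$ for all $h\in\mathcal H$.

Fix $h\in\mathcal H$. Lemma 2 with $v=u(\beta)$, $y=\beta-\widehat\beta$ and $z=\beta-h$ yields

$$
\mathcal E_u(\widehat\beta)-K\mathcal E_u(h)\le(1+\kappa)\,V(\widehat\beta,h).
$$

It remains to show that $\mathbb EV(\widehat\beta,h)\le34b^2p/n$.

Let $\bar h$ minimize $\|\beta-\cdot\|$ on $\mathcal H$, and put $h':=(h+\bar h)/2\in\mathcal H$. For every $f\in\mathcal H$,

$$
V(f,\bar h)=\|f-\bar h\|^2+\langle\beta-\bar h,\bar h-f\rangle\ge\|f-\bar h\|^2.
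$$

As $V$ is affine in its second argument,

$$
V(\widehat\beta,h)=2V(\widehat\beta,h')-V(\widehat\beta,\bar h)\le2(V-\widehat V)(\widehat\beta,h')-\|\widehat\beta-\bar h\|^2.
$$

We subtract the mean-zero variable $2(V-\widehat V)(\bar h,h')$ and take a supremum over $f\in\mathcal H$. With $\Delta:=f-\bar h$ and $\varphi_f:=f(h'-f)-\bar h(h'-\bar h)$, this gives

$$
\mathbb EV(\widehat\beta,h)\le\mathbb E\sup_f\Big[2(\widehat P-P)\Delta-\tfrac12\|\Delta\|^2\Big]+\mathbb E\sup_f\Big[2(\widehat Q-Q)\varphi_f-\tfrac12\|\Delta\|^2\Big].
$$

Let $(e_j)$ be an $L^2(Q)$-orthonormal basis of the span of $\mathcal H-\bar h$. It has at most $p$ elements. Maximizing over the whole span bounds the first term by

$$
2\sum_j\mathbb E\big((\widehat P-P)e_j\big)^2\le\frac{2bp}n.
$$

The map $t\mapsto t(h'(x)-t)$ is $2b$-Lipschitz on $[a,b]$. Symmetrization and Lemma 3 therefore bound the second term by

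$$
\mathbb E\sup_f\Big[\frac{8b}n\sum_i\sigma_i\Delta(x_i')-\tfrac12\|\Delta\|^2\Big]\le32b^2\sum_j\mathbb E\Big(\frac1n\sum_i\sigma_ie_j(x_i')\Big)^2\le\frac{32b^2p}n.
$$

Since $b>1$, the sum is at most $34b^2p/n$. ∎

### B.2 The Lower Bound

Under the hypotheses of Theorem 3, put $\mu_0:=\delta_{s_0}$ and $\mu_1:=\mu$. These two laws of the ratio have the same mean. The key lemma attaches a random mass $\xi$ to the ratio $R$ so that many joint moments agree as well.

**Lemma 4.** *Let $\epsilon\in(0,1)$, $L\ge2$ an integer and $M:=4L^2/\epsilon$. There are probability laws $\Pi_0,\Pi_1$ of a pair $(\xi,R)\in[0,M]\times(\operatorname{supp}\mu\cup\{s_0\})$ such that:*

1. *the moments $\mathbb E[\xi^lR^i]$ agree under $\Pi_0$ and $\Pi_1$ for all $0\le i\le l\le L$;*
2. *the measure $\xi\,d\Pi_j$ equals $\delta_2\otimes\mu_j$ plus a nonnegative measure of mass at most $\epsilon$.*

*Proof.* Let $\pi$ be a polynomial of degree at most $L$ with $\pi(0)=0$. By Markov's inequality, $|\pi|\le\epsilon\max_{[0,M]}|\pi|$ on $[0,2]$. Since $\epsilon<1$, the maximum is attained on $[2,M]$. Hence $|\pi(2)|\le\epsilon\max_{[2,M]}|\pi|$.

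By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega=\omega_+-\omega_-$ on $[2,M]$, of total variation at most $\epsilon$, such that

$$
\int\pi\,d(\delta_2+\omega)=0\quad\text{for all such }\pi.
$$

Define

$$
\Pi_j:=\xi^{-1}\big((\delta_2+\omega_+)\otimes\mu_j+\omega_-\otimes\mu_{1-j}\big)+m\,\delta_{(0,s_0)}.
$$

The first summand has mass at most $(1+\epsilon)/2$, and this mass does not depend on $j$. So a single $m\ge0$ makes both $\Pi_j$ probability measures. Property 2 is immediate.

Moreover,

$$
\Pi_1-\Pi_0=\xi^{-1}(\delta_2+\omega)\otimes(\mu_1-\mu_0).
$$

The integral of $\xi^lR^i$ against this measure factorizes. The factor in $R$ vanishes for $i\le1$. For $i\ge2$ we have $l\ge2$, and the factor in $\xi$ vanishes by the choice of $\omega$. ∎

*Proof of Theorem 3.* We work on $\mathcal X=\{0,1,\dots,S\}$ with $x_0=0$; the extra point changes only the constants. Let $\mathfrak R$ be the positive part of the left side of Eq. (5).

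Put $\bar D:=\max D$ and $e_j(s):=\int D(r,s)\,d\mu_j(r)$, so that $e_0(s_0)=0$. Define

$$
\Gamma:=\min_{\zeta}\ \max_{j\in\{0,1\}}\Big[\int e_j\,d\zeta-Ce_j(s_j)\Big],
$$

where $\zeta$ runs over the probability measures on $[a,b]$. The minimum exists by weak compactness. It is positive: the bracket for $j=0$ is nonpositive only for $\zeta=\delta_{s_0}$, and then the bracket for $j=1$ is positive by Eq. (4).

Choose

$$
\epsilon:=\min\Big\{\frac12,\frac{\Gamma}{4C\bar D}\Big\},\quad L:=\lceil2\log_2S\rceil,\quad M:=\frac{4L^2}\epsilon,\quad\nu:=\frac{L}{4e(1+b)M},\quad\theta:=\frac{\nu S}{2n}.
$$

Then $\nu\asymp1/\log S$ and $\theta\asymp S/(n\log S)$.

We first assume $\theta\le\theta_0$, for a constant $\theta_0$ fixed in Step 1. This forces $n\to\infty$ as $S\to\infty$. Below, $o(1)$ refers to $S\to\infty$ and is uniform over such $n$ and over all estimators.

**Step 1: Two priors.** Under prior $j\in\{0,1\}$, draw $(\xi_x,R_x)_{x=1}^S$ independently from $\Pi_j$. Set

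$$
\widetilde P(0)=\widetilde Q(0)=1,\qquad\widetilde Q(x)=\frac{\theta\xi_x}S,\qquad\widetilde P(x)=R_x\widetilde Q(x)\quad(x\ge1),
$$

and let $P,Q$ be the normalizations of these measures. For $h:\mathcal X\to[a,b]$, put

$$
F(h):=\frac1S\sum_{x\ge1}\xi_xD(R_x,h(x)).
$$

Let $\mathcal A$ be the event $\frac1S\sum_x\xi_x\le3$. Since $\mathbb E\xi\le2$ and $\mathbb E\xi^2\le2M$, Chebyshev's inequality gives $\Pr(\mathcal A^c)\le2M/S$.

On $\mathcal A$, both normalizing constants lie in $[1,1+3b\theta]$. Hence $\beta(0)=1+O(\theta)$ and $\beta(x)=R_x(1+O(\theta))$. The number $1$ and the finitely many values of $R_x$ lie in $(a,b)$, and $D$ is uniformly continuous. We can therefore fix $\theta_0$, independent of $S$ and $n$, such that on $\mathcal A$ the pair $(P,Q)$ is admissible and

$$
\Big|\sum_{x\ge1}Q(x)D(\beta(x),h(x))-\theta F(h)\Big|\le\frac{\theta\,\Gamma}{4(1+C)}\quad\text{for all }h.
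$$

The model $\mathcal H_2$ contains the function that equals $\beta(0)$ at $0$ and $s_j$ elsewhere. Consequently, on $\mathcal A$,

$$
\mathbb E\big[F(\widehat\beta)\,\big|\,\xi,R\big]-CF(s_j)\le\frac{\mathfrak R}\theta+\frac\Gamma4. \tag{10}
$$

**Step 2: Poisson sampling.** Given $(\xi,R)$, consider independent counts $X_x\sim\mathrm{Poi}(2n\widetilde P(x))$ and $Y_x\sim\mathrm{Poi}(2n\widetilde Q(x))$. For $x\ge1$ their means are $\nu\xi_xR_x$ and $\nu\xi_x$.

We turn $\widehat\beta$ into an estimator $\widetilde\beta$ based on these counts. If both totals are at least $n$, select $n$ observations of each kind without replacement and apply $\widehat\beta$. The selected observations are i.i.d. samples from $P$ and $Q$. Otherwise, which has probability at most $4/n$, return the constant $1$.

We have $0\le F\le3\bar D$ on $\mathcal A$ and $0\le F\le M\bar D$ always, and $M^2/S\to0$. Averaging Eq. (10) under prior $j$ therefore gives

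$$
\mathbb E_jF(\widetilde\beta)-C\,\mathbb E_jF(s_j)\le\frac{\mathfrak R}\theta+\frac\Gamma4+o(1). \tag{11}
$$

**Step 3: The counts do not reveal the prior.** For $x\ge1$,

$$
\Pr\nolimits_j(X_x=i,\,Y_x=i')=\sum_{m\ge0}\mathbb E_{\Pi_j}\frac{(-\nu\xi(1+R))^m\,(\nu\xi R)^i\,(\nu\xi)^{i'}}{m!\,i!\,i'!}.
$$

By Lemma 4, the terms with $l:=m+i+i'\le L$ do not depend on $j$. For a fixed $l>L$, the absolute values of all terms, summed over $m,i,i'$, total at most

$$
\frac{(2\nu M(1+b))^l}{l!}=\frac{(L/2e)^l}{l!}\le2^{-l}.
$$

So the two laws of $(X_x,Y_x)$ are within total variation distance $2^{-L}\le S^{-2}$. The pairs are independent over $x$, and the law at $x=0$ does not depend on $j$. Hence the two laws of all counts are within distance $1/S$.

**Step 4: The error on unobserved points.** Let $T_x$ be the value at $x$ that $\widetilde\beta$ returns when $X_x,Y_x$ are replaced by zero and its random seed is kept. This variable is independent of $(\xi_x,R_x,X_x,Y_x)$, and it equals $\widetilde\beta(x)$ when $X_x=Y_x=0$. Property 2 of Lemma 4 gives

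$$
\mathbb E_j\big[\xi_xD(R_x,\widetilde\beta(x))\big]\ge\mathbb E_j\big[\xi_xe^{-\nu\xi_x(1+R_x)}D(R_x,T_x)\big]\ge e^{-2\nu(1+b)}\,\mathbb E_j\,e_j(T_x).
$$

Let $\zeta$ be the average, over $x\ge1$, of the laws of $T_x$ under prior $0$. By Step 3 and $\nu\to0$,

$$
\mathbb E_jF(\widetilde\beta)\ge\int e_j\,d\zeta-o(1)\qquad\text{for both }j.
$$

Property 2 also gives $\mathbb E_jF(s_j)\le e_j(s_j)+\epsilon\bar D$. By the definitions of $\Gamma$ and $\epsilon$, the left side of Eq. (11) is at least $\frac34\Gamma-o(1)$ for one value of $j$. Hence $\mathfrak R\ge\Gamma\theta/4$ for large $S$.

Finally, suppose $\theta>\theta_0$. Regard $\widehat\beta$ as an estimator for the larger sample size $n':=\lceil\nu S/(2\theta_0)\rceil$ that ignores the additional data. For large $S$, the corresponding value of $\theta$ lies in $[\theta_0/2,\theta_0]$. The previous case then gives $\mathfrak R\ge\Gamma\theta_0/8$. ∎

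### B.3 Three-Point Examples for Convex Losses

For $r\in[a,b]$ and $s,t\in(a,b)$ with $s\notin\{r,t\}$, define

$$
\Lambda(s,t):=\frac{w(s)}{G'(s)}\cdot\frac{G(t)-G(s)}{t-s}>0,\qquad\Phi_C(r,s,t):=\frac{u(r)\big[(r-s)^2-C(r-t)^2\big]}{(r-s)(t-s)\,\Lambda(s,t)}.
$$

Here $r$ will be the true ratio, $s$ the value chosen by the loss, and $t$ the value of a competitor.

**Lemma 5.** *If $(r_1-s_1)(t_1-s_1)>0>(r_2-s_2)(t_2-s_2)$ and $\Phi_C(r_1,s_1,t_1)>\Phi_C(r_2,s_2,t_2)$, then $K_\ell>C$.*

*Proof.* Let $d_i$ be the denominator of $\Phi_C(r_i,s_i,t_i)$, so that $d_1>0>d_2$. For $\pi_i:=1/|d_i|$ we have $\pi_1d_1+\pi_2d_2=0$ and

$$
\sum_{i=1,2}\pi_i\,u(r_i)\big[(r_i-s_i)^2-C(r_i-t_i)^2\big]>0. \tag{12}
$$

Increase $\pi_2$ slightly, so that Eq. (12) persists and $\pi_1d_1+\pi_2d_2<0$.

On $\mathcal X=\{0,1,2\}$, set $Q(i)=\theta\pi_i$ and $P(i)=r_iQ(i)$ for $i=1,2$, and put the remaining masses at $0$. For small $\theta>0$ we have $\beta(0)\in(a,b)$. Let $\mathcal F$ be the segment from $f_0:=G\circ(\beta(0),s_1,s_2)$ to $f_1:=G\circ(\beta(0),t_1,t_2)$.

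By Eq. (3), the derivative of $z\mapsto r\ell(1,z)+\ell(-1,z)$ at $z=G(s)$ is $(s-r)w(s)/G'(s)$. The derivative of $2\mathcal R$ at $f_0$ in the direction $f_1-f_0$ is therefore $-\theta(\pi_1d_1+\pi_2d_2)>0$. By convexity, $f_0$ is the unique minimizer of $\mathcal R$ on $\mathcal F$.

Eq. (12) says that $\mathcal E_u(g\circ f_0)>C\,\mathcal E_u(g\circ f_1)$. This remains true for a slightly larger $C$. ∎

*Proof of Theorem 4.* (a) By Eq. (8) and its equality cases,

$$
\Phi_K(a,\bar r,r^*)=\frac{1+\kappa}{\Lambda(\bar r,r^*)},\qquad\Phi_K(b,s,t)=\frac{1+\kappa}{\Lambda(s,t)}-O\big(|s-\bar r|^2+|t-r^*|^2\big)
$$

as $(s,t)\to(\bar r,r^*)$. Suppose $\nabla\Lambda(\bar r,r^*)\neq0$. A small step against this gradient gives $\Phi_K(b,s,t)>\Phi_K(a,\bar r,r^*)$. The sign conditions of Lemma 5 hold because $a<\bar r<r^*<b$. Hence $K_\ell>K$.

It remains to check that the gradient is nonzero. The derivative $\partial_t\Lambda(s,t)$ is a nonzero multiple of

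$$
G'(t)-\frac{G(t)-G(s)}{t-s},
$$

so it does not vanish if $G'$ is strictly monotone. This covers LR and Boost.

Next, convexity of $\ell(1,\cdot)$ means that $G'/w$ is nondecreasing (cf. Zellinger, 2025, Corollary 1). If $w$ is strictly increasing, then so is $G'=(G'/w)\,w$.

For KLest we have $\Lambda(s,t)=1/s$, whose gradient is nonzero.

(b) For the canonical link, $(t-s)\Lambda(s,t)=\phi'(t)-\phi'(s)$. Thus $\Phi_C$ extends continuously in its last two arguments to the triples $(r,a,r)$ and $(a,s,b)$. Let $C$ be the right side of Eq. (6). Then

$$
\Phi_C(a,s,b)=\frac{C(b-a)^2-(s-a)^2}{(s-a)(\phi'(b)-\phi'(s))}<\frac{u(r)(r-a)}{\phi'(r)-\phi'(a)}=\Phi_C(r,a,r).
$$

Move the last two entries of both triples slightly into $(a,b)$ and apply Lemma 5. ∎

### B.4 Analysis of Algorithm 1

In this subsection, $c$ denotes constants that depend only on $u$ and $b$, and $\|\cdot\|_2$ is the $L^2$-norm of a random variable.

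**Lemma 6.** *Let $X\sim\mathrm{Poi}(r\lambda)$ and $Y\sim\mathrm{Poi}(\lambda)$ be independent, with $r\in[0,b]$ and $\lambda>0$. The series $U$ built from $(X,Y)$ in Step 2 of Algorithm 1 converges almost surely and in $L^2$, and*

$$
|\mathbb EU-u(r)|\le\frac{c}{\tau\lambda},\qquad\mathbb E\,(U-u(r))^2\le c\,e^{2\tau}\min\{1,1/\lambda\}.
$$

*Proof.* We first study $Z:=Z_s(X,Y)$ from Eq. (7). Note that $\gamma_0=1$, and that $|\gamma_j(s)|\le s^j/(j\cdot j!)\le e^s/j$ for $j\ge1$. Also

$$
\psi_s(\lambda):=\mathbb E\,\gamma_Y(s)=e^{-\lambda}\,\frac{2(1-\cos\sqrt{s\lambda})}{s\lambda}\in\Big[0,\ \min\Big\{1,\frac4{s\lambda}\Big\}\Big].
$$

Shifting the summation index gives the mean of $Z$, and Eq. (9) bounds its second moment:

$$
\mathbb EZ=r\,(1-\psi_s(\lambda)),\qquad\mathbb EZ^2\le4e^{2s}(r+2r^2)\le(4be^s)^2. \tag{13}
$$

Now let $\lambda\ge1$. We use $\mathbb E\frac X{Y+1}=r(1-e^{-\lambda})$ and

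$$
\frac1{(y+1)^2}\le\frac1{(y+1)(y+2)}+\frac3{(y+1)(y+2)(y+3)}.
$$

Together with Eq. (9), these give

$$
\mathbb E\Big(\frac X{Y+1}-r\Big)^2\le(r\lambda+r^2\lambda^2)\Big(\frac1{\lambda^2}+\frac3{\lambda^3}\Big)-r^2+2r^2e^{-\lambda}\le\frac{9b^2}\lambda. \tag{14}
$$

Furthermore $|Z-\frac X{Y+1}|\le e^sX/(Y+1)^2$, which has second moment at most $48b^2e^{2s}/\lambda^2$. Hence

$$
\|Z-r\|_2\le\frac{10\,b\,e^s}{\sqrt\lambda}. \tag{15}
$$

For $\lambda<1$, Eq. (15) follows from Eq. (13).

By Poisson thinning, the product $W_l$ in Step 2 consists of $l$ independent copies of $Z$, with $(s,\lambda)$ replaced by $(\tau/l,\lambda/l)$. Eq. (13) gives

$$
|\mathbb EW_l-r^l|\le b^l\,l\,\psi_{\tau/l}(\lambda/l)\le\frac{4l^3b^l}{\tau\lambda},\qquad\|W_l\|_2\le(4b)^le^\tau.
$$

Replacing the factors by $r$ one at a time, and using independence and Eq. (15), gives

$$
\|W_l-r^l\|_2\le\frac{3\,l^{3/2}(4b)^le^\tau}{\sqrt\lambda}.
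$$

Since $u$ is entire, $\sum_l|u_l|\,l^3(4b)^l<\infty$. Summing the three bounds over $l$ proves the lemma. ∎

*Proof of Theorem 5.* Step 1 fails with probability at most $4/n$, which costs at most $c/n$. We may therefore analyze the version of the algorithm that has an unlimited supply of observations. In that version all counts are independent Poisson variables. Points with $Q(x)=0$ contribute nothing and are omitted.

Put $A_x:=U_xY_x'/N$ and $B_x:=U_xX_x'/N$. These pairs are independent over $x$. Lemma 6 with $\lambda=NQ(x)$ gives

$$
\operatorname{Var}A_x=Q(x)^2\operatorname{Var}U_x+\frac{Q(x)}N\,\mathbb EU_x^2\le\frac{c\,e^{2\tau}Q(x)}N. \tag{16}
$$

The same bound holds for $B_x$, because $P(x)\le bQ(x)$.

Let $h^*$ minimize $\mathcal E_u$ on $\mathcal H$, and put $\Xi(h):=\mathcal E_u(h)-\mathcal E_u(h^*)$. Convexity of $\mathcal H$ and $u\ge1$ give $\Xi(h)\ge\|h-h^*\|^2$. For fixed $h$,

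$$
\mathbb E\big[\widehat J(h)-\widehat J(h^*)\big]=\sum_xQ(x)\,\mathbb EU_x\,\big[(\beta-h)^2-(\beta-h^*)^2\big](x).
$$

By Lemma 6, this differs from $\Xi(h)$ by at most $cS/(\tau N)$.

The centered part of $\widehat J(h)-\widehat J(h^*)$ is

$$
\sum_x(A_x-\mathbb EA_x)(h^2-h^{*2})(x)-2\sum_x(B_x-\mathbb EB_x)(h-h^*)(x).
$$

The functions $h-h^*$ and $h^2-h^{*2}$ lie in fixed linear spaces of dimensions at most $p$ and $p^2+p$. Also $\|h^2-h^{*2}\|\le2b\|h-h^*\|$. Expand both functions in $L^2(Q)$-orthonormal bases and apply the Cauchy–Schwarz inequality. The centered part is then at most $H\|h-h^*\|$ in absolute value, for all $h$ simultaneously. By Eq. (16), the random variable $H$ satisfies $\mathbb EH^2\le cp^2e^{2\tau}/N$.

Since $\widehat J(\widehat\beta)\le\widehat J(h^*)$,

$$
\Xi(\widehat\beta)\le\frac{cS}{\tau N}+H\sqrt{\Xi(\widehat\beta)},\qquad\text{hence}\qquad\Xi(\widehat\beta)\le\frac{2cS}{\tau N}+H^2.
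$$

Take expectations and insert $N=n/4$ and $\tau=\frac14\log S$. ∎

### B.5 Main Characterization

*Proof of Theorem 1.* **Case $C<K$.** Let $D(r,s)=u(r)(r-s)^2$ and $\mu=\frac12(\delta_a+\delta_b)$, whose mean is $\bar r$. Then

$$
\int D(r,\bar r)\,d\mu=\frac{1+\kappa}8(b-a)^2,\qquad\int D(r,r^*)\,d\mu=\frac{\kappa}{2(1+\kappa)}(b-a)^2.
$$

The quotient of these two numbers is $K$. By continuity, Eq. (4) holds after both atoms are moved slightly into $(a,b)$. Clipping an estimator to $[a,b]$ cannot increase $\mathcal E_u$. Theorem 3 thus gives the lower bound.

For the upper bound with $C>1$, Weierstrass' theorem provides a polynomial $\widetilde u$ with $u\le\widetilde u\le Cu$ on $[a,b]$. Then $\mathcal E_u\le\mathcal E_{\widetilde u}\le C\mathcal E_u$, and Theorem 5 for $\widetilde u$ gives the remainder $O(S/(n\log S))$. If $C=1$ and $u$ is entire, take $\widetilde u=u$. The bound $O(1)$ is trivial.

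**Case $C\ge K$.** The upper bound is Theorem 2. For the lower bound, let $Q$ be uniform on $x_0$ and one other point. Compare $\beta=(1,1)$ with $\beta=(1+t,1-t)$, where $t=c/\sqrt n$ and $c$ is small. Both ratios belong to $\mathcal H_2$, so the benchmark error is zero. Their squared $L^2(Q)$-distance is $t^2$, and the Kullback–Leibler divergence between the laws of the data is at most $nt^2=c^2$. Le Cam's two-point bound gives an error of order $1/n$. ∎

*Proof of Corollary 1.* If Eq. (4) holds with $C=1$ for some two-point law on $(a,b)$, then it holds for some $C>1$, and Theorem 3 applies.

Otherwise, the mean minimizes $s\mapsto\int D(r,s)\,d\mu(r)$ for every two-point law $\mu$ on $(a,b)$. For $a<r<s<r'<b$, stationarity for the law on $\{r,r'\}$ with mean $s$ gives

$$
\frac{\partial_sD(r,s)}{s-r}=\frac{\partial_sD(r',s)}{s-r'}.
$$

The common value is thus a continuous function $w(s)$ of $s$ alone. Since $D(r,r)=0$, integration gives

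$$
D(r,s)=\int_r^s(t-r)\,w(t)\,dt=d_\phi(r,s)\qquad\text{with }\phi''=w.
$$

The function $\phi$ is strictly convex because $D$ is positive off the diagonal. ∎
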